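# Holes in efficient sets for planar location problems with attraction and repulsion

Claude

*Autonomous unpublished manuscript*

**Abstract** A facility is to be located in a normed plane, close to $n$ attracting demand points and far from $m$ repulsive ones. For the Euclidean norm, Jourani, Michelot and Ndiaye proved that the efficient sets are convex, and they asked what happens for other norms. We determine, up to an arbitrarily small loss in the exponent, how many holes the weakly efficient set can have in the worst case over semi-algebraic norms. For every fixed semi-algebraic norm and every $\varepsilon>0$ there are $O(nm(n+m)^{1+\varepsilon})$ holes. For explicit polynomial norms, arbitrarily close to the Euclidean one, there can be $\Omega(nm(n+m))$. Polyhedral norms behave better. Each of them allows only $O((n+m)^2)$ holes, and an explicit octagonal norm reaches this order with a single repulsive point. In both constructions the attracting and repulsive points have disjoint convex hulls.

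**Keywords** Continuous location · Efficient solutions · Attraction and repulsion · Combinatorial complexity · Lower bounds

## 1 Introduction

A facility such as an airport or a treatment plant is wanted nearby by some people and far away by others. If each demand point is treated as a separate criterion, the reasonable sites are the efficient ones, and a planner would like to have a map of them. We ask how complicated this map can be.

When all the demand points are attracting, the planar problem is well understood. For a strictly convex norm the efficient set is their convex hull, see Thisse et al. (1984) and Durier and Michelot (1986). For the rectilinear norm it can be constructed in $O(n\log n)$ time (Chalmet et al. 1981). There are also algorithms for models whose criteria aggregate several distances, including non convex models, see Ohsawa and Tamura (2003) and Nickel et al. (2005).

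The closest earlier work is that of Jourani et al. (2009), who consider one criterion for each attracting point and one for each repulsive point. For a norm induced by a scalar product, they prove that the unconstrained strictly efficient, efficient and weakly efficient sets are convex. In the plane, when the $n$ attracting and the $m$ repulsive points have disjoint convex hulls, they compute these sets in $O(nm+n\log n)$ time (their Theorem 4.6). For other norms they obtain necessary conditions. They leave the $\ell_p$ and polyhedral cases open, and they single out polyhedral norms with one repulsive point as a promising case.

We measure the departure from the Euclidean picture by the number of holes of the weakly efficient set. Up to a constant factor, this number is a lower bound on the running time of any algorithm which lists the edges of its boundary. The only earlier estimate known to us is the bound $O((n+m)^4)$ which follows, for a semi-algebraic norm, from the general count of cells defined by polynomials in four variables (Pollack and Roy 1993).

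We show that the worst case is essentially cubic. Every semi-algebraic norm gives $O(nm(n+m)^{1+\varepsilon})$ holes. For one fixed norm, which is the 28th root of a polynomial and may be taken as close to the Euclidean norm as we wish, there can be $\Omega(nm(n+m))$ holes. The two bounds match up to the factor $(n+m)^\varepsilon$, whatever the ratio of $n$ to $m$. This lower bound also holds for the efficient and strictly efficient sets.

No fixed polyhedral norm has this cubic behaviour: we prove the upper bound $O((n+m)^2)$ for each of them. It is attained by an octagonal norm with $m=1$. Thus the running time of Jourani et al. cannot be retained for all small perturbations of the Euclidean norm, nor for all polyhedral norms with one repulsive point.

Section 2 shows that holes can be counted in the space of pairs of locations. Section 3 gives the general upper bound and Sect. 4 the cubic construction. Polyhedral norms are treated in Sect. 5, and Sect. 6 lists the remaining questions.

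## 2 Notations and first properties

Let $\gamma$ be a norm on $X=\mathbb R^2$, and let $|\cdot|$ be the Euclidean norm. Balls and circles refer to $\gamma$. The sets $A^+$ and $A^-$ of attracting and repulsive demand points are finite and nonempty. There is no constraint on the location.

**Definition 2.1** A point $y\ne x$ *dominates* $x$ if
$$\gamma(y-a)\le\gamma(x-a)\quad\forall a\in A^+,\qquad \gamma(y-b)\ge\gamma(x-b)\quad\forall b\in A^- .$$
The dominance is *strict* if at least one of these inequalities is strict, and *strong* if all are. The sets of points which are not dominated, not strictly dominated and not strongly dominated are denoted by $SE(A^+,A^-)$, $E(A^+,A^-)$ and $WE(A^+,A^-)$.

Thus $SE\subset E\subset WE$. We assume $A^+\cap A^-=\emptyset$, since otherwise $WE=X$.

**Definition 2.2** A *hole* of a subset of $X$ is a bounded connected component of its complement. We denote by $h_\gamma(n,m)$ the supremum of the number of holes of $WE(A^+,A^-)$ over all instances with at most $n$ attracting and at most $m$ repulsive points.

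Constants in asymptotic bounds may depend on $\gamma$ and $\varepsilon$. We use two classical facts, which can be found in Martini et al. (2001).

- **(F1)** (Monotonicity lemma, Sect. 3.5 there.) Let $S$ be a circle with centre $a$ and let $c\neq a$. Then $\gamma(\cdot-c)$ is monotone on each of the two halves into which the line through $a$ and $c$ cuts $S$. Consequently, for each closed ball $B$, the sets $S\setminus B$ and $S\cap\operatorname{int}B$ are connected.
- **(F2)** (Propositions 21 and 14 there.) The intersection of two distinct circles is a union of two segments, each of which may be a point or empty. For a strictly convex norm it has at most two points.

Given $x\in X$, let $B_c$ be the closed ball with centre $c$ and radius $\gamma(x-c)$. For $a\ne x$, let $C_a$ be the open convex cone of directions $\delta$ for which the ray $x+\mathbb R_+\delta$ meets $\operatorname{int}B_a$. For $\delta\in C_a$, let $y_a(\delta)$ be the point where this ray leaves $B_a$.

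**Lemma 2.1** *For $a\neq x$ and any $c$, the following cones are convex:*
$$\{\delta\in C_a:\ y_a(\delta)\notin B_c\},\qquad \{\delta\in C_a:\ y_a(\delta)\in B_c\}.$$

*Proof* Put $S=\partial B_a$. The map $y_a$ sends the rays of $C_a$ homeomorphically onto a subarc of $S\setminus\{x\}$. By (F1), $S\setminus B_c$ is also a subarc of $S\setminus\{x\}$. The intersection of these two subarcs is connected, which settles the first cone.

If the second cone is not convex, there are exit points $y_1,y_3\in B_c$ and $y_2\notin B_c$ such that $x,y_1,y_2,y_3$ are in cyclic order on $S$. For $i=1,3$, let $\alpha_i$ be the arc from $x$ to $y_i$ which avoids $y_2$. Neither arc is a segment, because the chords $[x,y_i]$ meet $\operatorname{int}B_a$.

Since $S\setminus B_c$ is connected, both arcs lie in $B_c$. The connected set $S\cap\operatorname{int}B_c$ avoids $x$ and $y_2$, so it misses one of the arcs, say $\alpha_1$. Thus $\alpha_1\subset S\cap\partial B_c$. Both segments given by (F2) must meet $\alpha_1$, so $S\cap\partial B_c$ is an arc. Its complement in $S$ is connected, misses $\partial B_c$ and contains $y_2$, and hence lies outside $B_c$. Therefore $\alpha_3\subset\partial B_c$ too. The arc $\alpha_1\cup\alpha_3$ then consists of at most two segments, although neither $\alpha_1$ nor $\alpha_3$ is a segment. This is impossible. □

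Consider the open set
$$\Gamma:=\{(x,y)\in X\times X:\ y\text{ strongly dominates }x\}$$
and the projection $\pi(x,y)=x$. We have $\pi(\Gamma)=X\setminus WE(A^+,A^-)$.

**Proposition 2.1** *The map $\pi$ induces a bijection between the components of $\Gamma$ and those of $X\setminus WE(A^+,A^-)$. Bounded components correspond to bounded components.*

*Proof* Fix $x\in\pi(\Gamma)$ and let $\Gamma_x=\{y:(x,y)\in\Gamma\}$. The balls $B_c$ are convex and contain $x$, so each ray from $x$ meets $\Gamma_x$ in an interval. This interval is nonempty exactly when the direction of the ray belongs to
$$\bigcap_{a\in A^+,\ b\in A^-}\{\delta\in C_a:\ y_a(\delta)\notin B_b\}.$$
Indeed, the condition is necessary by convexity of the $B_b$. If it holds, the points just before the nearest of the exit points $y_a(\delta)$ belong to $\Gamma_x$.

By Lemma 2.1 this cone is convex. The radial projection of the open set $\Gamma_x$ from $x$ is thus an open map with connected image and connected fibres, so $\Gamma_x$ is connected. It follows that the components of $\Gamma$ have pairwise disjoint projections. These projections are open and connected, so they are the components of $\pi(\Gamma)$. Finally, on $\Gamma$, a bound on $x$ gives a bound on $y$ because $A^+\ne\emptyset$. □

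Call a bounded open set $O\subset X\times X$ *isolating* if it meets $\Gamma$ and its boundary does not.

**Corollary 2.1** *The following properties hold:*

(i) *If there are $r$ pairwise disjoint isolating sets, then $WE(A^+,A^-)$ has at least $r$ holes.*

(ii) *$WE(A^+,A^-)$ and $WE(A^-,A^+)$ have the same number of holes. In particular $h_\gamma(n,m)=h_\gamma(m,n)$.*

*Proof* An isolating set contains a component of $\Gamma$. Exchanging $A^+$ and $A^-$ replaces $\Gamma$ by its image under $(x,y)\mapsto(y,x)$. □

## 3 An upper bound for semi-algebraic norms

A norm is *semi-algebraic* if its unit ball is a semi-algebraic set. Polyhedral norms and $\ell_p$ norms with rational $p$ are examples.

**Theorem 3.1** *If $\gamma$ is semi-algebraic, then for every $\varepsilon>0$*
$$h_\gamma(n,m)=O\big(nm(n+m)^{1+\varepsilon}\big).$$

The proof relies on the following theorem of Agarwal et al. (1996).

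- **(F3)** Let $f_1,\dots,f_N,g_1,\dots,g_N$ be semi-algebraic functions of two variables, of bounded description complexity. The region lying above all the $f_i$ and below all the $g_i$ has combinatorial complexity $O(N^{2+\varepsilon})$. In particular its projection $\{x:\max_i f_i(x)<\min_i g_i(x)\}$ has $O(N^{2+\varepsilon})$ components.

The theorem is formulated there for partially defined algebraic functions. Each of the above functions consists of a bounded number of such pieces.

*Proof of Theorem 3.1* The unit circle has finitely many maximal segments. Remove their directions, and finitely many others, so that the remaining directions form finitely many arcs
$$J=\{\delta(s)=(1-s)\delta_0+s\delta_1:\ 0<s<1\}$$
with $\delta_0,\delta_1$ linearly independent. Fix such an arc $J$ and a point $a\in A^+$. For $x\neq a$ put
$$I_c(x):=\begin{cases}\{s\in(0,1):\ \delta(s)\in C_a,\ y_a(\delta(s))\in B_c\}&\text{if }c\in A^+,\\ \{s\in(0,1):\ \delta(s)\in C_a,\ y_a(\delta(s))\notin B_c\}&\text{if }c\in A^-,\end{cases}$$
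and put $I_c(a)=\emptyset$. These sets are intervals by Lemma 2.1. Let $f_c(x)$ and $g_c(x)$ be the left and right endpoints of $I_c(x)$, with $f_c(x)=1$ and $g_c(x)=0$ if it is empty. By the Tarski–Seidenberg theorem these functions are semi-algebraic, and their description complexity depends only on $\gamma$. By (F3), the set
$$D_{a,J}:=\{x:\ \max_c f_c(x)<\min_c g_c(x)\}$$
has $O((n+m)^{2+\varepsilon})$ components. We claim that $X\setminus WE$ is the union of the $D_{a,J}$.

Let $x\in D_{a,J}$, choose $s\in\bigcap_c I_c(x)$ and put $y=y_a(\delta(s))$. For $c\in A^+$, the segment $[x,y]$ lies in $B_c$ and is parallel to no segment of $\partial B_c$. Its relative interior therefore lies in $\operatorname{int}B_c$. As $y$ is outside all the repulsive balls, the points of $(x,y)$ close to $y$ strongly dominate $x$.

Conversely, let $x\notin WE$. Since $\Gamma_x$ is open, for some $J$ there is an open interval of values $s$ for which the ray of direction $\delta(s)$ meets $\Gamma_x$. For each such $s$, an attracting point $a$ with nearest exit point satisfies $s\in\bigcap_c I_c(x)$. The same $a$ serves for two different values of $s$, and then $x\in D_{a,J}$.

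The claim gives $h_\gamma(n,m)=O(n(n+m)^{2+\varepsilon})$. By Corollary 2.1(ii) the factor $n$ can be replaced by $\min(n,m)$, which is at most $2nm/(n+m)$. □

## 4 The case of a norm close to the Euclidean norm

Let $(t_1,t_2,t_3)=(-1,2,3)$ and consider the nonnegative form of degree 28
$$H(z):=z_1^{10}\prod_{i=1}^3(z_1-t_iz_2)^2(z_1+t_iz_2)^4 .$$
In this section
$$\gamma(z):=\big(|z|^{28}+\eta H(z)\big)^{1/28}. \tag{1}$$
As $\eta\to0$, this function tends to $|z|$ with all its derivatives near the Euclidean unit circle. We fix any $\eta>0$ small enough for the Hessian of $\gamma^2$ to be positive definite away from the origin. Then $\gamma$ is a strictly convex semi-algebraic norm, analytic away from the origin. It does not depend on the number of demand points.

### 4.1 Weak efficiency

**Theorem 4.1** *Let $\gamma$ be the norm (1). For all $k,m\ge1$ there are $30k+6$ attracting points and $m$ repulsive points, with disjoint convex hulls, for which $WE(A^+,A^-)$ has at least $k^2m$ holes. Consequently there is an absolute constant $c>0$ such that*
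$$h_\gamma(n,m)\ge c\,nm(n+m)\qquad\text{whenever }\max(n,m)\ge36 .$$

The attracting points form three periodic rows, which reproduce the same local picture at $k^2$ sites. At each site they impose an inequality $u\le v^2$ on two parameters of the pair $(x,y)$. To the order which matters, the repulsive points do not distinguish between the sites. Each of them removes what lies below a slightly raised tangent of the parabola $u=v^2$, and $m$ separate pieces remain at every site.

*Proof* **Coordinates.** Write $\gamma(z)^2=|z|^2+\rho(z)$. Away from the origin, $\rho$ is the product of $H$ and a positive analytic function. Let $\kappa_i>0$ be the value of $\rho(z)/(z_1-t_iz_2)^2$ at $(t_i,1)$.

We work near $x^0=(0,-1)$, $y^0=(0,1)$. To a pair $(x,y)$ we attach the affine functions
$$V(t)=x_1-t(x_2+1),\qquad W(t)=|y|^2-|x|^2-2t(y_1-x_1).$$
Their four coefficients are analytic coordinates centred at $(x^0,y^0)$. Put
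$$F(z):=\gamma(z-y)^2-\gamma(z-x)^2=W(z_1)-2z_2(y_2-x_2)+\rho(z-y)-\rho(z-x). \tag{2}$$
Then $(x,y)\in\Gamma$ if and only if $F<0$ on $A^+$ and $F>0$ on $A^-$.

**Constants.** Let $\lambda=(5,1,1)/7$ and $\mu=(1,-4,3)$, so that
$$\sum\lambda_i=1,\qquad\sum\lambda_it_i=\sum\mu_i=\sum\mu_it_i=0 .$$
Choose $c_1,c_2,c_3$ proportional to the numbers $\mu_i/(\lambda_i\kappa_i)$, normalized by $\sum\lambda_it_i^2/(4\kappa_ic_i^2)=1$. Fix $M>2\max|c_i|$. For an affine function $\zeta$ and a real number $v$, set
$$L_i:=2\kappa_ic_i\zeta(t_i)-t_iv .$$
Our choices have three consequences:

(a) $\sum\lambda_iL_i=0$ for all $\zeta$ and $v$;

(b) the map $\zeta\mapsto(2\kappa_ic_i\zeta(t_i))_{i=1}^3$ is a linear bijection onto the plane $\{r\in\mathbb R^3:\sum\lambda_ir_i=0\}$;

(c) if all the $L_i$ vanish, then $\sum\lambda_i\kappa_i\zeta(t_i)^2=v^2$.

**Demand points.** Let $\tau>0$ be small in terms of $k$ and $m$. For $i=1,2,3$ and each integer $j\in[-k,4k]$ we take the two attracting points
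$$a_{ij}=\Big(t_i+\tau^3(Mj-c_i),\ -\tfrac14\tau^6\kappa_ic_i^2\Big),\qquad a'_{ij}=\Big(t_i+\tau^3(Mj+c_i),\ \tfrac14\tau^6(6m\tau-\kappa_ic_i^2)\Big).$$
The repulsive points are
$$b_l=\Big(-2l\tau,\ \tfrac14\tau^8\big(\tfrac18-l^2\big)\Big),\qquad l=1,\dots,m.$$
For small $\tau$, a horizontal line strictly separates $A^+$ from $A^-$.

**Expansion at a site.** A *site* is an affine function $\nu(t)=\alpha+\beta t$ with $\alpha,\beta\in\{1,\dots,k\}$. Each $\nu(t_i)$ is an integer in $[-k,4k]$. At the site $\nu$ we introduce coordinates $(\zeta,u,v)\in\mathbb R^4$ by
$$V=\tau^3(M\nu+\tau\zeta),\qquad W(t)=\tau^6(\tau^2u+\tau vt).$$
The following estimates, as $\tau\to0$, are uniform for bounded $(\zeta,u,v)$. First, $x-x^0$ and $y-y^0$ are $O(\tau^3)$.

Let $z=(t_i+\tau^3\sigma,\tau^6\theta/4)$ with $\sigma,\theta$ bounded. The factor $(z_1+t_iz_2)^4$ of $H$ gives $\rho(z-y)=O(\tau^{12})$. Moreover
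$$(z-x)_1-t_i(z-x)_2=\tau^3\sigma-V(t_i)+O(\tau^6).$$
Hence (2) yields
$$\tau^{-6}F(z)=\tau^2u+\tau vt_i-\theta-\kappa_i\big(M\nu(t_i)+\tau\zeta(t_i)-\sigma\big)^2+O(\tau^3).$$
If $j\ne\nu(t_i)$, the value of this expression at $a_{ij}$ and at $a'_{ij}$ is at most $\kappa_i(c_i^2-(M-|c_i|)^2)+O(\tau)$, which is negative. If $j=\nu(t_i)$, we obtain
$$\tau^{-6}F(a_{ij})=-\tau L_i+\tau^2\big(u-\kappa_i\zeta(t_i)^2\big)+O(\tau^3), \tag{3}$$
$$\tau^{-6}F(a'_{ij})=\tau(L_i+2t_iv-6m)+O(\tau^2). \tag{4}$$
The factor $z_1^{10}$ shows that $\rho(b_l-x)$ and $\rho(b_l-y)$ are $O(\tau^{10})$. Therefore
$$\tau^{-6}F(b_l)=\tau^2\Big(u-v^2+(v-l)^2-\tfrac18\Big)+O(\tau^4). \tag{5}$$

**Separation.** Let $\tau\to0$ along a sequence, and consider a convergent sequence of points $(\zeta,u,v)$ at which $F\le0$ on $A^+$ and $F\ge0$ on $A^-$. By (3) the limit satisfies $L_i\ge0$, hence $L_i=0$ by (a). Sum (3) with the weights $\lambda_i$. The terms $L_i$ cancel exactly, and after division by $\tau^2$ property (c) gives $u\le v^2$ in the limit. Using also (4) and (5), we see that the limit belongs to
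$$\Lambda:=\Big\{L_1=L_2=L_3=0,\ \ -3m\le v\le m,\ \ v^2+\tfrac18-\min_{1\le l\le m}(v-l)^2\le u\le v^2\Big\}.$$
This set is compact by (b), and it misses the hyperplanes $v=1,\dots,v=m$.

Let $K$ be a bounded open neighbourhood of $\Lambda$. By compactness, for small $\tau$, $y$ does not dominate $x$ at any point of $\partial K$, nor at any point of $K$ with $v\in\{1,\dots,m\}$. Consider the $m$ open sets
$$K\cap\{v<1\},\qquad K\cap\{l-1<v<l\}\quad(2\le l\le m). \tag{6}$$
Their boundaries contain no pair $(x,y)$ in which $y$ dominates $x$.

**Each set (6) meets $\Gamma$.** Fix $l\in\{1,\dots,m\}$, and put $v=l-\frac12$ and $u=v^2-\frac1{16}$. By (b) and (c) there are affine functions $\zeta^0,\zeta^1$ with
$$2\kappa_ic_i\zeta^0(t_i)=t_iv,\qquad 2\kappa_ic_i\zeta^1(t_i)=v^2-\kappa_i\zeta^0(t_i)^2\qquad(i=1,2,3).$$
We have $(\zeta^0,u,v)\in\Lambda$, so $(\zeta^0+\tau\zeta^1,u,v)$ lies in the $l$th set for small $\tau$. At this point (3) equals $-\tau^2/16+O(\tau^3)$, (4) is at most $-3\tau+O(\tau^2)$, and each of the $m$ expressions (5) is at least $\tau^2/16+O(\tau^4)$. The point therefore belongs to $\Gamma$.

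The sets (6) are thus isolating. For small $\tau$, the copies of $K$ attached to the $k^2$ sites are pairwise disjoint in $X\times X$. Corollary 2.1(i) gives $k^2m$ holes. Hence $h_\gamma(n,m)\ge m\lfloor(n-6)/30\rfloor^2$ for $n\ge36$, and the last assertion follows from Corollary 2.1(ii). □

### 4.2 Efficiency and strict efficiency

**Proposition 4.1** *In the instance constructed for Theorem 4.1, with $\tau$ small enough, each of the sets $SE$ and $E$ has at least $k^2m$ holes. This remains true after exchanging $A^+$ and $A^-$.*

*Proof* The argument applies to both instances. Let $\widetilde\Gamma$ be the set of pairs $(x,y)$ such that $y$ dominates $x$. We first check that its nonempty fibres over $x$ are connected. Since $\gamma$ is strictly convex, the directions of the rays meeting such a fibre form the cone
$$\bigcap_{a\in A^+,\ b\in A^-}\{\delta\in C_a:\ y_a(\delta)\notin\operatorname{int}B_b\}.$$
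Each cone in this intersection is convex, because $\partial B_a$ and $\partial B_b$ have at most one common point besides $x$. Each of these rays meets the fibre in an interval containing the nearest exit point $y_a(\delta)$, and this point depends continuously on $\delta$. The fibre is thus connected.

We have constructed $k^2m$ disjoint isolating sets $O$ whose boundaries miss $\widetilde\Gamma$ and whose closures miss the diagonal. Each $G=O\cap\widetilde\Gamma$ is compact and open in $\widetilde\Gamma$, so it contains every fibre which it meets. The compact sets $\pi(G)$ are therefore pairwise disjoint.

We claim that $\pi(G)$ is open in $X\setminus SE$. Otherwise there are $(x_j,y_j)\in\widetilde\Gamma\setminus G$ with $x_j\to x\in\pi(G)$. The $y_j$ are bounded, so we may assume $y_j\to y$. If $y\ne x$, then $(x,y)\in G$, contrary to the openness of $G$ in $\widetilde\Gamma$. So $y=x$, and a cluster point $\delta$ of $(y_j-x_j)/|y_j-x_j|$ satisfies
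$$\langle\nabla\gamma(x-a),\delta\rangle\le0\le\langle\nabla\gamma(x-b),\delta\rangle\qquad\forall a\in A^+,\ \forall b\in A^- .$$
Now $x$ is close to $(0,\pm1)$, and $a_{1,0},b_1,a_{2,0}$ are close to $(-1,0),(0,0),(2,0)$. The three corresponding gradients are close to the Euclidean ones, because $\rho$ and $\nabla\rho$ vanish at the limiting vectors. The gradient for $b_1$ is thus a combination, with positive coefficients, of the other two, which are linearly independent. The inequalities force $\delta=0$, a contradiction.

Each $\pi(G)$ is therefore bounded, open and closed in $X\setminus SE$, and meets $X\setminus WE$. It contains a component of $X\setminus SE$ and a component of $X\setminus E$. □

## 5 The case of a polyhedral norm

### 5.1 One repulsive demand point

**Theorem 5.1** *For the octagonal norm*
$$\gamma(z)=\max\{5|z_1|,\ 5|z_2|,\ 5|z_1-z_2|,\ 3|z_1+z_2|\}$$
*and each $k\ge1$, there are $2k+2$ attracting points, and one repulsive point outside their convex hull, for which $WE(A^+,A^-)$ has at least $k^2$ holes.*

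*Proof* For small $\tau>0$ take the attracting points
$$a_j=(-30,0)+j\tau(2,-4),\qquad a'_j=(-24,-16)+j\tau(-3,10),\qquad 0\le j\le k,$$
and the repulsive point $b=(-27,-6-\tau)$. The form $8z_1+3z_2$ is close to $-240$ on $A^+$ and close to $-234$ at $b$, so $b\notin\operatorname{co}(A^+)$.

Let $x$ be near $0$ and let $y=(-48,-30)-w$ with $w$ near $0$. Writing $t_+=\max(t,0)$, we have for small $s\in\mathbb R^2$
$$\begin{aligned}
\gamma((30,0)+s)&=150+5s_1+(-5s_2)_+,&\gamma((18,30)+s)&=150+5s_2,\\
\gamma((24,16)+s)&=120+5s_1+(3s_2-2s_1)_+,&\gamma((24,14)+s)&=120+5s_1,\\
\gamma((27,6)+s)&=135+5s_1,&\gamma((21,24)+s)&=135+3s_1+3s_2 .
\end{aligned}$$
Introduce the linear coordinates
$$S=-5x_2,\quad T=3x_2-2x_1,\quad V_1=5w_2-5x_1-\tfrac12S,\quad V_2=5w_1-5x_1-\tfrac56T,$$
and the functions $\varphi(t)=|t|/2$ and $\psi(t)=\max(t/6,-5t/6)$. Substitution gives
$$\begin{aligned}
\gamma(x-a_j)-\gamma(y-a_j)&=\varphi(S-20j\tau)-V_1,\\
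\gamma(x-a'_j)-\gamma(y-a'_j)&=\psi(T-36j\tau)-V_2,\\
\gamma(y-b)-\gamma(x-b)&=\tfrac35(V_1+V_2-5\tau).
\end{aligned}$$
In a fixed neighbourhood of the origin, $\Gamma$ is therefore described by
$$V_1<\min_j\varphi(S-20j\tau),\qquad V_2<\min_j\psi(T-36j\tau),\qquad V_1+V_2>5\tau .$$
Between two consecutive zeros, each of the two minima rises to $5\tau$ and returns to $0$. For $0\le j,l<k$ consider the box
$$20j\tau<S<20(j+1)\tau,\qquad 36l\tau<T<36(l+1)\tau,\qquad 0<V_1,V_2<5\tau .$$
It meets $\Gamma$ at $S=(20j+10)\tau$, $T=(36l+30)\tau$, $V_1=V_2=4\tau$. A point of $\Gamma$ in its closure has $V_1,V_2<5\tau$, hence $V_1,V_2>0$. Both minima are then positive, so the point lies in the open box. These $k^2$ disjoint boxes are isolating, and Corollary 2.1(i) applies. □

### 5.2 A quadratic upper bound

**Theorem 5.2** *For every polyhedral norm $\gamma$ on the plane, $h_\gamma(n,m)=O((n+m)^2)$.*

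By Theorem 5.1 and Corollary 2.1(ii), the above octagonal norm thus satisfies $h_\gamma(n,m)=\Theta((n+m)^2)$ whenever $\max(n,m)\ge4$.

We first recall the shape of bisectors. These facts are classical (see Ma 2000), and we derive them in the form needed.

Let $U$ be the set of vertices of the dual unit ball. Call $u\in U$ *active* at $z$ if $\langle u,z\rangle=\gamma(z)$. The lines $\langle u,\cdot\rangle=0$ cut the plane into finitely many open cones. Fix one of them, $J$, and choose linear coordinates in which $(0,1)\in J$. Let $U^+$ consist of those $u\in U$ which are positive on $J$. It lies in the open upper half-plane, and we order it counterclockwise. Put $\gamma^+(z)=\max_{u\in U^+}\langle u,z\rangle$, so that $\gamma(z)=\max(\gamma^+(z),\gamma^+(-z))$.

For a pair $P=(x,y)$ with $x-y\in J$, set
$$\Phi_P(z):=\gamma^+(x-z)-\gamma^+(z-y).$$
We have $\gamma^+(y-z)<\gamma^+(x-z)$ and $\gamma^+(z-x)<\gamma^+(z-y)$. Hence $\Phi_P(z)$ has the same sign as $\gamma(x-z)-\gamma(y-z)$. It decreases strictly, from $+\infty$ to $-\infty$, along each line with direction in $J$. The bisector $\{\Phi_P=0\}$ is therefore the graph of a continuous piecewise linear function $\beta_P$. We have $P\in\Gamma$ exactly when $A^+$ is strictly below this graph and $A^-$ is strictly above it.

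A *label* of a point $z$ of the bisector is a pair $(p,q)$ with $p$ active at $x-z$ and $q$ active at $z-y$. Both belong to $U^+$: for instance $\langle p,x-y\rangle=\gamma(x-z)-\langle p,y-z\rangle\ge0$. A linear piece with label $(p,q)$ has normal $p+q$, and on it
$$\langle p+q,x-z\rangle=\langle q,x-y\rangle>0,\qquad\langle p+q,z-y\rangle=\langle p,x-y\rangle>0 .$$
So $x$ is above the line carrying the piece and $y$ is below it. As $z$ moves to the right, $x-z$ turns strictly counterclockwise and $z-y$ strictly clockwise. Thus, if $z$ is to the left of $\tilde z$ on the bisector, their labels satisfy
$$p\le\tilde p,\qquad q\ge\tilde q. \tag{7}$$
Only finitely many points of the bisector, called *corners*, have more than one label.

The next lemma is the reason why polyhedral norms behave differently from the norm (1).

**Lemma 5.1** *Let $P=(x,y)$ and $P'=(x',y')$ satisfy $x-y,\ x'-y'\in J$. There are no points $z_r$ on the bisector of $P$ and $z'_r$ on the bisector of $P'$, $r=1,2,3$, such that:*

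(i) *$z_1,z'_1,z'_2,z_2,z_3,z'_3$ have strictly increasing abscissae;*

(ii) *for each $r$, $z_r$ and $z'_r$ have a common label;*

(iii) *for each $r$, $\beta_P-\beta_{P'}$ takes nonzero values of opposite signs at the abscissae of $z_r$ and $z'_r$.*

*Proof* Suppose that such points exist. A small vertical translation of $x'$, $y'$ and the $z'_r$ preserves (i)–(iii). We may thus assume that no corner of either bisector lies on the other.

By (iii) the bisectors have a common point $w_r$ with abscissa strictly between those of $z_r$ and $z'_r$. It has a unique label $(p_r,q_r)$ for $P$ and a unique label $(p'_r,q'_r)$ for $P'$. These labels differ. Otherwise the bisectors would coincide near $w_r$, and then everywhere since their common part contains no corner, contrary to (iii). By (i), (ii) and (7),
$$p'_1\le p_1\le p_2\le p'_2\le p'_3\le p_3,\qquad q'_1\ge q_1\ge q_2\ge q'_2\ge q'_3\ge q_3 .$$

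Put $f(u)=\langle u,x'-x\rangle$, $g(u)=\langle u,y-y'\rangle$ and
$$\phi_r:=\gamma(x'-w_r)-\gamma(x-w_r)=\gamma(w_r-y')-\gamma(w_r-y).$$
The definition of an active vector gives
$$f(p_r)\le\phi_r\le f(p'_r),\qquad g(q_r)\le\phi_r\le g(q'_r).$$
By uniqueness of the labels, the first two inequalities are strict if $p_r\ne p'_r$, and the last two are strict if $q_r\ne q'_r$.

Set $\phi_{r+3}=-\phi_r$. The six pairs
$$(p'_1,p_1),\ (p_2,p'_2),\ (p'_3,p_3),\ (-p'_1,-p_1),\ (-p_2,-p'_2),\ (-p'_3,-p_3)$$
follow each other around the dual unit circle. On the $r$th pair, $f$ passes from a value $\ge\phi_r$ to a value $\le\phi_r$ if $r$ is odd, and from a value $\le\phi_r$ to a value $\ge\phi_r$ if $r$ is even. The same holds for $g$ and the $q$'s, with the opposite orientation of the circle. For each $r$, both inequalities are strict for at least one of the two forms $f,g$.

Let $\phi_*=\min_{1\le r\le6}\phi_r$, so that $\phi_*\le0$. We claim that
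$$\min(\phi_r,\phi_{r+1})=\phi_*\qquad\text{for }r=1,3,5. \tag{8}$$
Suppose that $s=\min(\phi_r,\phi_{r+1})$ exceeds $\phi_l=\phi_*$.

- If $s=\phi_r$, use a form which is strict on pair $r$. Take the two points of pair $r$ and the second point of pair $r+1$.
- If $s=\phi_{r+1}$, use a form which is strict on pair $r+1$. Take the first point of pair $r$ and the two points of pair $r+1$.

In both cases add a point of pair $l$ at which the form is at most $\phi_*$. At these four points, in cyclic order, the form is $\ge s$, $<s$, $\ge s$, $<s$. This is impossible, since a half-plane meets a closed convex curve in a connected set. So (8) holds.

By (8) and $\phi_{r+3}=-\phi_r$, each of the sets $\{1,2\},\{3,4\},\{5,6\}$ contains an index with $\phi_r=\phi_*$, and each of $\{2,3\},\{4,5\},\{6,1\}$ contains an index with $\phi_r=-\phi_*$.

If $\phi_*<0$, each of the two values occurs exactly three times, and they alternate. Thus $\phi_1=-\phi_2=\phi_3\ne0$, and $f$ has two zeros on the arc from $p'_1$ to $p_3$. If $\phi_*=0$, all the $\phi_r$ vanish. Take a form which is strict on pair 2, say $f$. Then $f(p'_1)\ge0>f(p_2)$ and $f(p'_2)>0$, so again there are two zeros on that arc. But the arc lies in an open half-plane, where a nonzero linear form vanishes on at most one ray. This contradiction proves the lemma. □

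*Proof of Theorem 5.2* Put $N=n+m$. Each component of the open set $\Gamma$ meets one of the sets $\Gamma_J=\Gamma\cap\{x-y\in J\}$. By Proposition 2.1 it suffices to show that $\Gamma_J$ has $O(N^2)$ components.

**General position.** The set $\Gamma_J$ is semi-algebraic, so it has finitely many components. Mark a point in each. Move every attracting point by a small vector of $J$ and every repulsive point by a small vector of $-J$. The set $\Gamma_J$ shrinks and keeps the marked points, so its number of components does not decrease.

For generic displacements the demand points have distinct abscissae, and no bisector with $x-y\in J$ contains five of them. Indeed, five equations $\langle p_r,x\rangle+\langle q_r,y\rangle=\langle p_r+q_r,z_r\rangle$ in the four unknowns $(x,y)$ force a nontrivial linear relation between the coordinates of the $z_r$, and there are finitely many choices of labels. We assume these properties from now on.

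**Reduction to contact sets.** A *contact set* is the set of demand points on the bisector of a pair $P$, with $x-y\in J$, such that $\Phi_P\ge0$ on $A^+$ and $\Phi_P\le0$ on $A^-$. It has at most four points.

Choose a closed parallelotope $\Pi\subset\{x-y\in J\}$ whose interior meets every component of $\Gamma_J$. For a component $G$, let $P$ be the lexicographically smallest point of the closure of $G\cap\operatorname{int}\Pi$, and let $Z$ be its contact set. Consider the arrangement formed by the eight facet hyperplanes of $\Pi$ and the hyperplanes
$$\langle p,x-z\rangle=\langle q,z-y\rangle,\qquad z\in Z,\quad p,q\in U^+ .$$
In a small convex neighbourhood of $P$, the set $\Gamma_J\cap\operatorname{int}\Pi$ is a union of faces of this arrangement. So $G\cap\operatorname{int}\Pi$ contains, near $P$, a face whose closure contains $P$. If $P$ were not a vertex of the arrangement, this closure would contain a segment centred at $P$, contrary to minimality. Thus $G$ is determined by $Z$, a vertex and an incident face. The arrangement has bounded size, so it remains to prove that there are $O(N^2)$ contact sets.

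**Counting contact sets.** The bound is clear for sets with at most two points. Fix $s\in\{3,4\}$. List each contact set of size $s$ as $z_1,\dots,z_s$ from left to right. Choose a pair $P$ which realizes it and a label for each $z_r$. Its *type* records, for each $r$, this label and whether $z_r$ is attracting or repulsive. The number of types is bounded, so we fix one.

As in colour coding (Alon et al. 1995), colour the demand points at random with $s$ colours. For some colouring, at least a fraction $s^{-s}$ of the contact sets of our type have $z_r$ of colour $r$ for every $r$. Let $\mathcal Z$ be the family of these sets. Let $\operatorname{rk}(z)\in\{1,\dots,N\}$ be the rank of a demand point from left to right. We claim that
$$Z\longmapsto\Big(\sum_r\operatorname{rk}(z_r),\ \sum_r r\operatorname{rk}(z_r)\Big)$$
is injective on $\mathcal Z$. This gives $|\mathcal Z|\le40N^2$, which proves the theorem.

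Suppose that $Z\ne Z'$, realized by $P$ and $P'$, have the same image. The nonzero sequence $d_r=\operatorname{rk}(z'_r)-\operatorname{rk}(z_r)$ is orthogonal to all affine functions of $r$, so it changes sign at least twice. After exchanging $Z$ and $Z'$ if necessary, there are $r_1<r_2<r_3$ with $d_{r_1}>0$, $d_{r_2}<0$ and $d_{r_3}>0$. The corresponding six points satisfy conditions (i) and (ii) of Lemma 5.1.

For each of these three indices, the colouring shows that $z_r\notin Z'$ and $z'_r\notin Z$. If both points are attracting, each lies on its own bisector and strictly below the other one. If both are repulsive, each lies strictly above the other bisector. Condition (iii) thus holds as well, which contradicts Lemma 5.1. □

The last step, from a forbidden alternation to a quadratic bound, is in the spirit of the bound for strongly separated families of Leclerc and Zelevinsky (1998).

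## 6 Conclusion

For semi-algebraic norms in the plane, the worst-case number of holes of the weakly efficient set is of order $nm(n+m)$, up to a factor $(n+m)^\varepsilon$. The lower bound is reached arbitrarily close to the Euclidean norm. For polyhedral norms the worst-case order is exactly $(n+m)^2$. With one repulsive point, listing the boundary takes $O(n\log n)$ time in the Euclidean setting of Jourani et al. (2009), whereas it may require $\Omega(n^2)$ time for each of the two norms constructed here.

Our lower bounds concern particular norms, and we do not determine the order of $h_\gamma$ for the non Euclidean $\ell_p$ norms. The upper bounds count holes of the weakly efficient set, and we have not given algorithms with matching running times. Finally, the holes in our examples are very small, so the examples do not rule out fast approximation of the efficient sets.
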